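# Diffusion Indexes with Sparse and Weak Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kristensen (2014) proved that sparse principal components (SPC), which add a LASSO penalty to principal components (PC), estimate strong factors consistently. His argument treats the penalty as negligible and so cannot show any gain over PC. We show that the penalty brings much weaker factors within reach, and we determine how far any estimator can go.

Take $n$ series and $T$ periods. The errors are a short-range cross-sectional filter of independent series with bounded sample variances. Their serial dependence is restricted only by a bound on the $q$th moments of normalized linear combinations over time. Suppose each factor has about $m$ nonzero loadings, all of order one. For $q=4$, orthogonal loadings of equal strength and distinct factor variances, suitably penalized SPC is consistent in mean square once $m\gg n/T^2+\log^2n$. The theory of PC requires $m\gg n/T$. For any $q>2$, a self-tuned variant recovers the factor space once $m\gg n/T^{q/2}+\log^2n$, also for well-conditioned loadings of unequal strengths. If $\log n\le T$, no estimator is uniformly consistent when $m=O(n/T^{q/2})$. For $q=4$ we also obtain a convergence rate for SPC that is minimax over a class of one-factor models.

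*Keywords:* Factor Models, Weak Factors, Principal Components Analysis, LASSO, Minimax Rates

*JEL classifications:* C13, C38, C55.

## 1. Introduction

Since Stock and Watson (2002), diffusion indexes have usually been estimated by principal components (PC). Every series then enters every index, whether or not it carries information. Kristensen (2014) proposed to select the series by a LASSO penalty on the loadings. His main theorem states that the resulting sparse principal components (SPC) are consistent when the factors are strong and the penalty is $o(T)$. Under those conditions PC is consistent as well.

Selection should matter most when a factor affects few of the series. Let $d^2$ be the sum of its squared loadings. Bai and Ng (2023) obtain the mean square rate $d^{-2}+n^2/(T^2d^4)$ for PC, so that consistency requires $d^2\gg n/T$. Fan, Yan, and Zheng (2024) refine the theory near this boundary, and Wei and Zhang (2024) study sparse loadings above it.

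Results that make use of sparsity have relied on additional structure. The sparse PC literature goes far below $n/T$ when the noise is Gaussian and independent over time (Johnstone and Lu, 2009; Birnbaum et al., 2013; Yang, Ma, and Buja, 2016). Uematsu and Yamagata (2023) analyse a penalized estimator for linear processes with sub-Gaussian innovations. Chao and Swanson (2022) and Giglio, Xiu, and Zhang (2023) screen the series with the help of observed target variables.

In this paper we ask what sparsity can deliver when the serial dependence of the errors is restricted only through moments, which is the style of assumption used in the diffusion index literature. The answer is governed by the $q$th powers of the loadings, where $q$ is the order of the moment bound. For loadings of comparable size, errors with bounded sample variances and short-range cross-sectional dependence, and $d^2\gg\log^2n$, the boundary for consistency is

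$$\sum_{i=1}^n|\lambda_i|^q\;\gg\;\frac{n}{T^{q/2}}.\tag{1}$$

Setting $q=2$ in (1) gives the PC condition. We show that Kristensen's estimator, without any modification, attains (1) for $q=4$. It thus gains a factor $T$ in the number of relevant series. A variant attains (1) for every $q>2$, and for $\log n\le T$ we prove that (1) is necessary. To our knowledge this boundary is new for factor models.

Several ideas come from elsewhere. For $m$ loadings of size $a$, condition (1) reads $a\sqrt T\gg(n/m)^{1/q}$. This is the separation scale for mixtures with bounded $q$th moments (Diakonikolas, Kane, and Stewart, 2018; Hopkins and Li, 2018; Kothari, Steinhardt, and Steurer, 2018), and our first lower bound uses a rare-contamination device familiar from that literature. Our bound on the errors is related to the submatrix estimates of Vershynin (2012) and Guédon et al. (2017). We prove it with the perceptron argument of Novikoff (1962) and sample compression (Littlestone and Warmuth, 1986). For unequal strengths we use the analysis of greedy bases in Buffa et al. (2012) and Binev et al. (2011).

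Section 2 defines the estimators. Section 3 gives consistency, rates and lower bounds, and Section 4 concludes. The proofs are in the appendix.

## 2. Diffusion index estimation

The model is

$$X=F\Lambda'+e,$$

where $X$ and $e$ are $T\times n$, $F$ is $T\times r$, and $\Lambda$ is a nonrandom $n\times r$ matrix. The number $r$ is fixed, and limits are taken as $n,T\to\infty$. The columns of $F$ and $\Lambda$ are $\underline F_j$ and $\underline\lambda_j$, and the rows of $X$, $F$ and $e$ are $X_t'$, $F_t'$ and $e_t'$. We write $\|\cdot\|_p$ for vector norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $x\gg y$ means $x/y\to\infty$.

### 2.1. The LASSO regularized estimator

**Definition 1.** *SPC (Kristensen, 2014). Set $X_{(0)}=X$. For $k=1,2,\dots$ let $(\widehat{\underline F}_k,\hat{\underline\lambda}_k)$ be any global minimizer of*

$$\|X_{(k-1)}-\underline F\,\underline\lambda'\|_F^2+\psi_T\|\underline\lambda\|_1\quad\text{subject to}\quad\underline\lambda'\underline\lambda=n,$$

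*and set $X_{(k)}=X_{(k-1)}-\widehat{\underline F}_k\hat{\underline\lambda}_k'$.*

Put $u_k=\hat{\underline\lambda}_k/\sqrt n$ and $\rho=\psi_T\sqrt n/T$. Concentrating out the factor gives $\widehat{\underline F}_k=X_{(k-1)}u_k/\sqrt n$ and

$$u_k\in\operatorname*{argmax}_{\|u\|_2=1}\;T^{-1}\|X_{(k-1)}u\|_2^2-\rho\|u\|_1.\tag{2}$$

We denote by $\widehat P$ the orthogonal projection onto the span of $\widehat{\underline F}_1,\dots,\widehat{\underline F}_r$.

### 2.2. A self-tuned estimator

One penalty need not suit factors of very different strengths. We therefore also consider a variant that chooses its degree of sparsity at each step. For the quantities $q$ and $K$ of Assumption 2 below, let

$$\omega(u)=\sqrt K\,(\log n)\|u\|_2+\frac{n^{1/q}}{\sqrt T}\|u\|_1^{1-2/q}\|u\|_2^{2/q}.\tag{3}$$

**Definition 2.** *Self-tuned SPC. Set $\widetilde P_0=0$. For $k=1,2,\dots$ let*

$$R_k=\max_{\|u\|_2=1}\frac{\|(I-\widetilde P_{k-1})Xu\|_2}{\sqrt T\,\omega(u)},$$

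*and let $\tilde u_k$ be a maximizer. Set $\widetilde{\underline F}_k=(I-\widetilde P_{k-1})X\tilde u_k/\sqrt n$, and let $\widetilde P_k$ be the orthogonal projection onto the span of $\widetilde{\underline F}_1,\dots,\widetilde{\underline F}_k$.*

On the unit sphere, $\omega$ is an increasing function of $\|u\|_1$. Each $\tilde u_k$ is therefore an $\ell_1$-constrained component in the sense of Jolliffe, Trendafilov, and Uddin (2003), with the constraint chosen by the data.

## 3. Asymptotic properties

Throughout, $M$ is a fixed finite constant.

**Assumption 1.** *Factors and loadings*

a. $T^{-1}F'F\xrightarrow{p}\Sigma_{FF}=\operatorname{diag}(\sigma_{11},\dots,\sigma_{rr})$, *where* $\sigma_{11}\ge\dots\ge\sigma_{rr}>0$.

b. $\Lambda'\Lambda/d^2\to I_r$ *for some sequence* $d>0$.

Under Assumption 1b we define

$$\kappa=d^3\big/\max_j\|\underline\lambda_j\|_1.$$

If each factor has $m$ nonzero loadings of size $a$, then $d^2=ma^2$ and $\kappa^2=ma^4$. In this case $\kappa^2$ is the left-hand side of (1) for $q=4$. Exact zeros are not required.

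**Assumption 2.** *Errors, with $q>2$*

a. $e=ZA'$, *where $A$ is a nonrandom $n\times N$ matrix, $n\le N\le2n$, whose absolute row and column sums are at most $M$.*

b. *The columns $Z_1,\dots,Z_N\in\mathbb R^T$ of $Z$ are independent with mean zero, and $\mathbb E|v'Z_j|^q\le M$ for every unit vector $v$.*

c. $\mathbb E\max_j\|Z_j\|_2^2\le MKT$ *for a sequence $K\ge1$.*

Item a permits spatial moving averages. By Burkholder's inequality, item b holds for uniformly absolutely summable filters of martingale differences with bounded $q$th moments. It does not require mixing or stationarity. In item c one may take $K=1$ for bounded errors, and for Gaussian errors when $\log n=O(T)$. The choice $K=n^{2/q}$ is always available. The factors may depend on the errors in any way.

**Assumption 3.** *Strength and penalty*

a. $d^2/(K\log^2n)\to\infty$.

b. $\psi_T+Td^2/n\to\infty$.

c. $\psi_T\sqrt n/(T\kappa)\to0$.

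For strong factors, item c follows from $\psi_T=o(T)$. Item b asks that either the PC condition holds or the penalty diverges, however slowly. A penalty satisfying b and c exists whenever $\kappa^2\gg n/T^2$.

We refer to the following as the *strong factor conditions*. They are those of Kristensen (2014, Thm. 1). We have $d^2=n$, bounded loadings, $\mathbb E[F_tF_t']=\Sigma_{FF}$ and $\psi_T=o(T)$, and the sums

$$\sum_s\big|\mathbb E[e_t'e_s/n]\big|,\qquad\frac1n\sum_{i,j}\big|\mathbb E[e_{it}e_{jt}]\big|,\qquad\frac1n\sum_{i,j}\big|\operatorname{cov}(e_{is}e_{it},e_{js}e_{jt})\big|$$

are uniformly bounded.

**Theorem 1.** *Let Assumption 1 hold with distinct $\sigma_{jj}$. Suppose that either (i) Assumption 2 with $q=4$ and Assumption 3 hold, or (ii) the strong factor conditions hold. Then there are signs $S_j$ such that*

a. $T^{-1}\big\|S_j\frac{\sqrt n}{d}\widehat{\underline F}_j-\underline F_j\big\|_2^2\xrightarrow{p}0$ *and* $\big\|S_j\hat{\underline\lambda}_j/\sqrt n-\underline\lambda_j/d\big\|_2\xrightarrow{p}0$ *for* $j\le r$.

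b. $T^{-1}\big\|\frac{\sqrt n}{d}\widehat{\underline F}_j\big\|_2^2\xrightarrow{p}0$ *for each fixed* $j>r$.

*In case (ii), also $S_j\widehat F_{jt}-F_{jt}\xrightarrow{p}0$ for each $t$ and $j\le r$.*

Case (ii) recovers Kristensen's theorem, and case (i) is the extension. For an example, take $K=1$, $T=\sqrt n$ and $m$ loadings of order one. PC theory requires $m\gg\sqrt n$, whereas Theorem 1 requires only $m\gg\log^2n$.

The reason is that fourth moments fit the form of the penalty. We show that, uniformly over unit vectors $u$,

$$T^{-1}\|eu\|_2^2=O_p(1)\Big(K\log^2n+\frac{\sqrt n}{T}\|u\|_1\Big).$$

The last term produces the barrier $n/T$ when $u$ is dense. It equals the penalty in (2) divided by $\psi_T$, so any diverging $\psi_T$ dominates it.

For the factor space we obtain a rate. The $\sigma_{jj}$ may now coincide, and the penalty need not be negligible.

**Theorem 2.** *There is a constant $c_0>0$, depending only on $\Sigma_{FF}$, with the following property. If Assumption 1, Assumption 2 with $q=4$, and Assumptions 3a and 3b hold, and $0\le\psi_T\le c_0T\kappa/\sqrt n$, then*

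$$T^{-1}\|(I-\widehat P)F\|_F^2=O_p\left(\frac1{d^2}+\frac{K^2\log^4n}{d^4}+\min\Big\{\frac1{\psi_T^2},\frac{n^2}{T^2d^4}\Big\}\right).$$

Suppose that $d^2\ge K^2\log^4n$. For $\psi_T=0$ the bound is the PC rate of Bai and Ng (2023). For the largest admissible penalty it is at most of order

$$\frac1{d^2}+\frac{n}{T^2\kappa^2}.\tag{4}$$

With $m$ loadings of order one, the second term falls from $n^2/(T^2m^2)$ to $n/(T^2m)$.

### 3.1. Unequal strengths and the number of factors

For the self-tuned estimator we replace Assumption 1b by a condition that places no restriction on the relative strengths.

**Assumption 4.** *Loadings of unequal strength*

a. $0<\|\underline\lambda_j\|_1\|\underline\lambda_j\|_\infty\le M\|\underline\lambda_j\|_2^2$ *for each* $j$.

b. *The matrix with entries $\underline\lambda_j'\underline\lambda_l/(\|\underline\lambda_j\|_2\|\underline\lambda_l\|_2)$ has smallest eigenvalue at least $1/M$.*

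Item a holds if the nonzero loadings on each factor are of comparable size. Both their size and their number may differ across factors.

**Theorem 3.** *Let Assumptions 1a, 2 and 4 hold for some $q>2$, and put*

$$\delta_j=\frac{\sqrt K\log n}{\|\underline\lambda_j\|_2}+\frac{n^{1/q}}{\sqrt T\,\|\underline\lambda_j\|_q}.$$

a. $T^{-1/2}\|(I-\widetilde P_r)\underline F_j\|_2=O_p(\delta_j)$ *for* $j=1,\dots,r$.

b. *If $R_{\rm thr}\to\infty$ and $R_{\rm thr}\max_j\delta_j\to0$, then $\#\{k:R_k>R_{\rm thr}\}=r$ with probability tending to one.*

The bound for each factor involves only its own loadings. Its second term vanishes exactly when (1) holds.

### 3.2. Lower bounds

We now take $r=1$, a nonrandom factor with $\|\underline F\|_2^2=T$, and errors that satisfy Assumption 2 with $A=I$ and $K=1$. The loss of an estimator $\hat f\in\mathbb R^T$ is

$$L(\hat f,\underline F)=T^{-1}\|(I-P_{\hat f})\underline F\|_2^2,$$

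where $P_{\hat f}$ projects onto the span of $\hat f$. This is the squared sine of the angle between $\hat f$ and $\underline F$.

**Theorem 4.** *Let $n\ge64$ and $\log n\le T$.*

a. *Given $q>2$ and $C_1>0$, there is $M=M(q,C_1)$ with the following property. Suppose $32\le m\le n$, $0<a\le1$ and $ma^q\le C_1n/T^{q/2}$. Then for every estimator there is a model, with between $m/2$ and $3m/2$ loadings equal to $\pm a$ and the rest zero, in which $P(L\ge1/4)\ge3/8$.*

b. *Let $q=4$ and $0<\kappa\le d^2\le\sqrt n\,\kappa$. There are universal constants $M$ and $c>0$ such that for every estimator there is a model with $\|\underline\lambda\|_2\ge d$ and $\|\underline\lambda\|_2^3/\|\underline\lambda\|_1\ge\kappa$ in which*

$$P\Big(L\ge c\min\Big\{1,\frac1{d^2}+\frac n{T^2\kappa^2}\Big\}\Big)\ge c.$$

The errors used in part a also satisfy the three summability requirements of the strong factor conditions. They satisfy the spectral bound $\|e\|^2=O_p(n+T)$ of Bai and Ng (2023) as well. Adding those assumptions would therefore not move the boundary.

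Theorems 1–3 hold along every sequence of models with common constants, and hence uniformly. Combining them with Theorem 4 gives the following.

**Corollary 1.** *Consider the one-factor setting above with $\log n\le T$.*

a. *Let the loadings be as in Theorem 4a, with $a\le1$ and $ma^2\gg\log^2n$. A uniformly consistent estimator exists for every $M$ if and only if $ma^q\gg n/T^{q/2}$. Self-tuned SPC is then such an estimator. For $q=4$, so is SPC with $1\ll\psi_T\ll Ta^2\sqrt{m/n}$.*

b. *If $d^2\ge\log^4n$ and $\kappa^2\gg n/T^2$, then (4) is the minimax rate in probability over the class of Theorem 4b. SPC attains it with $\psi_T=c_0T\kappa/\sqrt n$.*

## 4. Concluding remarks

Under Assumption 2, and apart from a logarithmic requirement on the strength, the order of the moment bound determines how sparse a factor can be and still be estimated. With fourth moments and bounded sample variances, Kristensen's estimator attains this boundary.

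Some limitations remain. Like the original theorem, our results concern global optimizers, and we give no guarantee for the local iteration of Shen and Huang (2008). For weak factors we prove convergence in mean square, not at each date. The penalty that attains (4) depends on $\kappa$, and Definition 2 takes $q$ and $K$ as inputs. Finally, (4) is minimax over the stated class but need not be so over each of its subclasses.

## Appendix: Proofs

We first establish results (T1)–(T6) and then prove the theorems. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $M$, $q$, $r$ and $\Sigma_{FF}$.

**(T1)** Under Assumption 2, $\ \xi:=\sup_{u\ne0}\|eu\|_2/(\sqrt T\,\omega(u))=O_p(1)$.

*Proof.* Put $D=\max_j\|Z_j\|_2$, $\ell=\log(2N)$ and $t_k=(110MN/k)^{1/q}$.

*Step 1: a union bound.* Fix an integer $k$ with $2\ell\le k\le N$. Consider all formal sums $w$ of between one and $k/(2\ell)$ terms $\pm Z_j$, with repetitions allowed. There are at most $2(2N)^{k/(2\ell)}=2\exp(k/2)$ of them.

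The vectors $Z_j$ that do not appear in a given sum $w$ are independent of $w$. Conditionally on $w$, each satisfies $|Z_j'w|>t_k\|w\|_2$ with probability at most $M/t_k^q$. With $h=\lceil k/2\rceil$, the probability that at least $k/2$ of them do so is at most

$$\binom Nh\Big(\frac M{t_k^q}\Big)^h\le\Big(\frac{2\exp(1)}{110}\Big)^h\le\exp(-3k/2).$$

Summing over $w$ and $k\ge2\ell$ shows that, with probability at least $1-N^{-2}$, this happens for no $w$ and no $k$. We work on that event.

*Step 2: order statistics.* Let $v$ be any unit vector, and let $y_k^*$ be the $k$th largest of the numbers $|v'Z_j|$. We claim that

$$y_k^*\le\max\big\{2t_k,\;D\sqrt{8\ell/k}\big\}\qquad(k=1,\dots,N).\tag{A.1}$$

Suppose that $t=y_k^*$ exceeds both terms. After changing signs, there is a set $J$ of $k$ indices with $v'Z_j\ge t$. Start from $w_0=0$. As long as some $j\in J$ has $Z_j'w_l\le t\|w_l\|_2/2$, set $w_{l+1}=w_l+Z_j$ for one such $j$. Then

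$$\|w_l\|_2\ge v'w_l\ge lt,\qquad\|w_{l+1}\|_2^2\le(\|w_l\|_2+t/2)^2+D^2.$$

By induction, the second inequality gives $\|w_l\|_2\le lt/2+D\sqrt l$. The procedure therefore stops after $l$ steps, where $1\le l\le4D^2/t^2<k/(2\ell)$. In particular $k>2\ell$.

The final vector $w$ satisfies $Z_j'w>t_k\|w\|_2$ for every $j\in J$. At least $k-l\ge k/2$ of these indices do not appear in $w$. This contradicts Step 1 and proves (A.1).

*Step 3: summation.* Let $x_k^*$ be the decreasing rearrangement of the absolute entries of a nonzero $x\in\mathbb R^N$. Put $b=\|x\|_1^2/\|x\|_2^2\ge1$. Splitting the sum at $b$ and using $q>2$,

$$\sum_kx_k^*k^{-1/q}\le C\|x\|_2b^{1/2-1/q}+\|x\|_1b^{-1/q}\le C\|x\|_1^{1-2/q}\|x\|_2^{2/q}.$$

The Cauchy–Schwarz inequality gives $\sum_kx_k^*k^{-1/2}\le C\sqrt\ell\,\|x\|_2$. Since $v'Zx\le\sum_kx_k^*y_k^*$ for every unit $v$, (A.1) yields

$$\|Zx\|_2\le CN^{1/q}\|x\|_1^{1-2/q}\|x\|_2^{2/q}+CD\ell\|x\|_2.$$

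Take $x=A'u$. Assumption 2a and Schur's test give $\|x\|_p\le M\|u\|_p$ for $p=1,2$. Finally, $D=O_p(\sqrt{KT})$ by Assumption 2c. □

For (T2)–(T4) we rescale:

$$\bar F=\frac F{\sqrt T},\quad\bar\Lambda=\frac\Lambda d,\quad\bar e=\frac e{d\sqrt T},\quad Y_k=\frac{X_{(k)}}{d\sqrt T},\quad\bar\rho=\frac\rho{d^2}.$$

Then $Y_0=\bar F\bar\Lambda'+\bar e$, and $u_k$ maximizes $\|Y_{k-1}u\|_2^2-\bar\rho\|u\|_1$ on the unit sphere. Moreover,

$$Y_{k-1}=Y_0Q_k,\qquad Q_k=(I-u_1u_1')\cdots(I-u_{k-1}u_{k-1}').$$

Let $\varepsilon\ge0$ be the smallest number such that

$$\|\bar ex\|_2^2\le\varepsilon^2\big(\|x\|_2^2+\bar\rho\|x\|_1\|x\|_2\big)\quad\text{for all }x.\tag{A.2}$$

For a unit vector $u$, the quantity $(\sqrt n/T)\|u\|_1$ is at most $n/T$, and it equals $\rho\|u\|_1/\psi_T$ when $\psi_T>0$. Under Assumption 2 with $q=4$, (T1) therefore gives

$$\varepsilon^2\le2\xi^2\Big(\frac{K\log^2n}{d^2}+\min\Big\{\frac1{\psi_T},\frac n{Td^2}\Big\}\Big).\tag{A.3}$$

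Define

$$\gamma=\varepsilon+\rho/\kappa+\|\bar\Lambda'\bar\Lambda-I_r\|+\|\bar F'\bar F-\Sigma_{FF}\|.$$

The next result is deterministic. In it, $o(1)$ denotes a term bounded by a function of $\gamma$ that depends only on $\Sigma_{FF}$ and $k$ and tends to zero as $\gamma\to0$. For small $\gamma$, let $W$ be the column space of $\Lambda$, and put

$$\Lambda^\circ=\bar\Lambda(\bar\Lambda'\bar\Lambda)^{-1/2},\qquad\Omega=\Lambda^\circ\Sigma_{FF}\Lambda^{\circ\prime}.$$

**(T2)** For each fixed $k$, $\bar\rho\|u_k\|_1=o(1)$. There are orthonormal $w_1,\dots,w_r\in W$ with $\Omega w_k=\sigma_{kk}w_k$ such that, for $k\le r$,

$$u_k=w_k+o(1),\qquad Q_ku_k=w_k+o(1),\qquad Y_{k-1}u_k=\bar F\bar\Lambda'w_k+o(1)$$

in Euclidean norm. For $k>r$, $\|Y_{k-1}u_k\|_2=o(1)$.

*Proof.* We have $\bar\rho\|\underline\lambda_j/d\|_1\le\rho/\kappa$ for each $j$. Hence every unit vector $w\in W$ satisfies $\bar\rho\|w\|_1=o(1)$. Also, $\|\bar\Lambda\bar F'\bar F\bar\Lambda'-\Omega\|=o(1)$.

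Assume the claims for all $l<k$, and let $x$ be a unit vector. Then $\|Q_kx\|_2\le1$ and $Q_kx=x-\sum_{l<k}c_lu_l$ with $|c_l|\le1$. It follows that $\bar\rho\|Q_kx\|_1\le\bar\rho\|x\|_1+o(1)$, and (A.2) gives

$$\|\bar eQ_kx\|_2^2\le o(1)(1+\bar\rho\|x\|_1).\tag{A.4}$$

Let $\Omega_k=\Omega-\sum_{l\le\min(k-1,r)}\sigma_{ll}w_lw_l'$. For $k\le r+1$ we have $Q_k=I-\sum_{l<k}w_lw_l'+o(1)$ in spectral norm, so that

$$\|\bar F\bar\Lambda'Q_kx\|_2^2=x'\Omega_kx+o(1).$$

The same holds for $k>r+1$, because then $\Omega_k=0$ and $\|\bar F\bar\Lambda'Q_k\|\le\|\bar F\bar\Lambda'Q_{r+1}\|=o(1)$. Together with (A.4), this gives, uniformly in $x$,

$$\|Y_{k-1}x\|_2^2=x'\Omega_kx+o(1)(1+\bar\rho\|x\|_1).\tag{A.5}$$

The maximum of $x'\Omega_kx$ is $\|\Omega_k\|$, and it is attained in $W$. Comparing the criterion at such a maximizer with its value at $u_k$ gives

$$\big(\|\Omega_k\|-u_k'\Omega_ku_k\big)+(1-o(1))\,\bar\rho\|u_k\|_1\le o(1).$$

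Both terms on the left are nonnegative, so both are $o(1)$. For $k>r$ the remaining claim follows from (A.5).

For $k\le r$, the largest eigenvalue of $\Omega_k$ is $\sigma_{kk}$, and all its eigenvalues belong to the fixed set $\{0,\sigma_{11},\dots,\sigma_{rr}\}$. Hence $u_k$ is within $o(1)$ of a unit eigenvector $w_k$ for $\sigma_{kk}$. This vector lies in $W$, is orthogonal to $w_1,\dots,w_{k-1}$, and satisfies $\Omega w_k=\sigma_{kk}w_k$. Thus $Q_ku_k=w_k+o(1)$, and (A.4) gives the last claim. □

Put $U=(u_1,\dots,u_r)$, and for $k\le r$ put

$$s_k=\|Y_{k-1}u_k\|_2,\qquad\theta_k=\frac1{2s_k},\qquad\mu_k=s_k-\bar\rho\theta_k\|u_k\|_1.$$

By (T2) there is $\gamma_0\in(0,1]$, depending only on $\Sigma_{FF}$, such that $\gamma\le\gamma_0$ implies

$$c\le s_k,\mu_k\le C,\qquad\|(\bar\Lambda'U)^{-1}\|\le2.\tag{A.6}$$

Let $H(y,\theta)=\operatorname{sgn}(y)(|y|-\theta)_+$ denote soft thresholding, applied entrywise. Consider parameters

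$$\tau=(\beta_k,c_{kl},\theta_k,\mu_k)_{k\le r,\;l<k},\qquad\beta_k\in\mathbb R^r,$$

ranging over a fixed compact box $\mathcal T$ in which the $\theta_k$ and $\mu_k$ are bounded away from zero. Define nonrandom vectors recursively by

$$u_k^\circ(\tau)=\mu_k^{-1}H\Big(\bar\Lambda\beta_k-\sum_{l<k}c_{kl}u_l^\circ(\tau),\;\bar\rho\theta_k\Big).\tag{A.7}$$

**(T3)** Under Assumptions 1b and 2, $\ \sup_{\tau\in\mathcal T}\|\bar eu_k^\circ(\tau)\|_2=O_p(1/d)$ for $k\le r$.

*Proof.* The map $H$ is 1-Lipschitz in $y$ and satisfies $|H(y,\theta)|\le|y|$. For $\theta,\theta'>0$ it also satisfies

$$|H(y,\bar\rho\theta)-H(y,\bar\rho\theta')|\le|y|\,\frac{|\theta-\theta'|}{\min(\theta,\theta')}.$$

Let $\bar\lambda_i$ be the $i$th row of $\bar\Lambda$. By induction on $k$, the $i$th entry of $u_k^\circ(\tau)$ is bounded by $C\|\bar\lambda_i\|_2$ and is Lipschitz in $\tau$ with the same constant.

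Write $eu_k^\circ(\tau)=\sum_j\phi_j(\tau)Z_j$, where $\phi=A'u_k^\circ$. Then $\phi_j$ has bound and Lipschitz constant $\alpha_j=C\sum_i|A_{ij}|\,\|\bar\lambda_i\|_2$. Schur's test gives $\sum_j\alpha_j^2\le C$.

Let $g_j$ be independent standard normal variables, independent of $Z$. By symmetrization,

$$\mathbb E\sup_\tau\Big\|\sum_j\phi_j(\tau)Z_j\Big\|_2\le\sqrt{2\pi}\;\mathbb E\sup_{\tau,\;\|v\|_2=1}\sum_jg_j\phi_j(\tau)\,v'Z_j.$$

Condition on $Z$ and put $B^2=\sum_j\alpha_j^2\|Z_j\|_2^2$. The increment of the Gaussian process on the right between $(\tau_1,v_1)$ and $(\tau_2,v_2)$ has variance at most

$$2\sum_j\alpha_j^2\big((v_1-v_2)'Z_j\big)^2+2B^2\|\tau_1-\tau_2\|_2^2.$$

This is the increment variance of $\sqrt2\sum_jg_j\alpha_jv'Z_j+\sqrt2B\,\tilde g'\tau$, where $\tilde g$ is an independent standard normal vector of fixed dimension. The Sudakov–Fernique inequality states that centred Gaussian processes with ordered increment variances have ordered expected suprema. The conditional expected supremum is therefore at most $CB$. Since $\mathbb EB^2\le CT$, division by $d\sqrt T$ proves the result. □

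**(T4)** The box $\mathcal T$ can be chosen so that, whenever $\gamma\le\gamma_0$, some $\tau\in\mathcal T$ satisfies $\|\bar e(u_k-u_k^\circ(\tau))\|_2\le C\varepsilon^2$ for all $k\le r$.

*Proof.* Let $v_k=Y_{k-1}u_k/s_k$ and $y_k=Y_{k-1}'v_k$. For every $x$,

$$\|Y_{k-1}x\|_2^2\ge(y_k'x)^2\ge2s_ky_k'x-s_k^2,$$

with equality at $x=u_k$. Hence $u_k$ also maximizes $y_k'x-\bar\rho\theta_k\|x\|_1$ on the unit sphere, and the maximum is $\mu_k>0$. This function is at most $H(y_k,\bar\rho\theta_k)'x$, with equality when $x$ is a positive multiple of $H(y_k,\bar\rho\theta_k)$. We obtain the thresholding relation of Shen and Huang (2008),

$$u_k=\mu_k^{-1}H(y_k,\bar\rho\theta_k).$$

Since $Y_{k-1}=Y_0-\sum_{l<k}s_lv_lu_l'$, we have

$$y_k=\bar\Lambda\beta_k-\sum_{l<k}c_{kl}u_l+\bar e'v_k,\qquad\beta_k=\bar F'v_k,\quad c_{kl}=s_lv_l'v_k.\tag{A.8}$$

By (A.6), these values of $\beta_k,c_{kl},\theta_k,\mu_k$ define a point $\tau$ in a fixed box. Write $u_k^\circ=u_k^\circ(\tau)$.

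For an index set $J$, let $\bar e_J$ be the corresponding submatrix of columns. Inequality (A.2) gives

$$\|\bar e_J\|^2\le\varepsilon^2\big(1+\bar\rho\sqrt{|J|}\big).\tag{A.9}$$

On the support $J_k$ of $u_k$, the entries of $y_k$ exceed $\bar\rho\theta_k$ in absolute value. By (A.8) and (A.9),

$$c\,\bar\rho\sqrt{|J_k|}\le\|(y_k)_{J_k}\|_2\le C+\big(1+\bar\rho\sqrt{|J_k|}\big)^{1/2}.$$

Thus $\bar\rho\sqrt{|J_k|}\le C$. The same bound holds for the support of $u_k^\circ$, because the vector thresholded in (A.7) has bounded norm.

Let $J$ be the union of these $2r$ supports. Then $\|\bar e_J\|\le C\varepsilon$ by (A.9). Each difference $u_k-u_k^\circ$ vanishes outside $J$. On $J$, the Lipschitz property of $H$ gives

$$\|u_k-u_k^\circ\|_2\le C\|\bar e_J'v_k\|_2+C\sum_{l<k}\|u_l-u_l^\circ\|_2.$$

By induction, $\|u_k-u_k^\circ\|_2\le C\varepsilon$. Multiplying by $\|\bar e_J\|$ completes the proof. □

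**(T5)** In Definition 2, $R_1\ge R_2\ge\cdots$ and $R_{r+1}\le2^{r+1}\xi$.

*Proof.* Monotonicity holds because the projections are nested. For the bound we follow Binev et al. (2011). We may assume $R_{r+1}>0$. The vectors $v_k=\widetilde{\underline F}_k/\|\widetilde{\underline F}_k\|_2$, $k\le r+1$, are then orthonormal. Put $x_k=X\tilde u_k/(\sqrt T\,\omega(\tilde u_k))$. By construction,

$$v_k'x_k=R_k,\qquad v_l'x_k=0\ \ (l>k),\qquad|v_l'x_k|\le R_l\ \ (l<k).$$

Since $F$ has only $r$ columns, there is a unit vector $z=\sum_{l\le r+1}z_lv_l$ with $z'F=0$. It satisfies $|z'x_k|\le\xi$, and hence

$$|z_k|R_k\le\xi+\sum_{l<k}|z_l|R_l.$$

Induction gives $|z_k|R_k\le2^{k-1}\xi$. Therefore $R_{r+1}\le\sum_k|z_k|R_k\le2^{r+1}\xi$. □

**(T6)** Under Assumption 4, the $j$th column $h_j$ of $\Lambda(\Lambda'\Lambda)^{-1}$ satisfies $\omega(h_j)\le C\delta_j$.

*Proof.* Let $\Gamma=\Lambda'\Lambda$. By Assumption 4b,

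$$\|h_j\|_2^2=(\Gamma^{-1})_{jj}\le M/\|\underline\lambda_j\|_2^2.$$

The matrix with entries $\Gamma_{lj}/(\|\underline\lambda_l\|_\infty\|\underline\lambda_j\|_1)$ has entries bounded by one. By Assumption 4, its determinant is at least $M^{-2r}$. Cramer's rule shows that its inverse is bounded, that is,

$$\|\underline\lambda_l\|_1\,|(\Gamma^{-1})_{lj}|\,\|\underline\lambda_j\|_\infty\le C.$$

Summing over $l$ gives $\|h_j\|_1\le C/\|\underline\lambda_j\|_\infty$. Consequently,

$$\|h_j\|_1^{1-2/q}\|h_j\|_2^{2/q}\le C\big(\|\underline\lambda_j\|_\infty^{q-2}\|\underline\lambda_j\|_2^2\big)^{-1/q}\le C/\|\underline\lambda_j\|_q.$$

Substitution in (3) proves the result. □

**Proof of Theorem 1.** We first show that $\gamma\xrightarrow{p}0$. In case (i) this follows from (A.3) and Assumptions 1 and 3. In case (ii),

$$\mathbb E\|e\|^4\le\sum_{s,t}\mathbb E(e_s'e_t)^2\le C(n^2T+nT^2),$$

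so that $\varepsilon^2\le\|e\|^2/(nT)\xrightarrow{p}0$. Also $\rho/\kappa\le C\psi_T/T\to0$.

Since the $\sigma_{jj}$ are distinct, the vector $w_j$ in (T2) equals the $j$th column of $\Lambda^\circ$ up to a sign $S_j$. Hence

$$S_jw_j=\underline\lambda_j/d+o_p(1),\qquad S_j\bar F\bar\Lambda'w_j=\underline F_j/\sqrt T+o_p(1).$$

Parts a and b now follow from (T2), because $Y_{j-1}u_j=\sqrt n\,\widehat{\underline F}_j/(d\sqrt T)$.

In case (ii) we have $\widehat F_{jt}=X_t'Q_ju_j/\sqrt n$ and $\|X_t\|_2=O_p(\sqrt n)$. Thus $S_j\widehat F_{jt}=\underline\lambda_j'X_t/n+o_p(1)$. The right-hand side is $F_{jt}+o_p(1)$, since $\Lambda'\Lambda/n\to I_r$ and $\mathbb E(\underline\lambda_j'e_t/n)^2=O(1/n)$. □

**Proof of Theorem 2.** Take $c_0=\gamma_0/2$, so that $\rho/\kappa\le\gamma_0/2$. By (A.3) and Assumptions 1, 3a and 3b, we have $\gamma\le\gamma_0$ with probability tending to one. Results (T3) and (T4) then give

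$$\|\bar eU\|_F=O_p(1/d+\varepsilon^2).$$

Each $Q_ku_k$ equals $u_k$ plus a linear combination of $u_1,\dots,u_{k-1}$. The first $r$ estimated factors therefore span the column space of $Y_0U=\bar F\bar\Lambda'U+\bar eU$. It follows that

$$(I-\widehat P)\bar F=-(I-\widehat P)\,\bar eU(\bar\Lambda'U)^{-1}.$$

The result follows from (A.6) and (A.3). □

**Proof of Theorem 3.** We have $Xh_j=\underline F_j+eh_j$. By Definition 2 and (T6), for every $k\ge0$,

$$T^{-1/2}\|(I-\widetilde P_k)\underline F_j\|_2\le(R_{k+1}+\xi)\,\omega(h_j)\le C(R_{k+1}+\xi)\delta_j.\tag{A.10}$$

Part a follows from the case $k=r$, together with (T1) and (T5).

The projection $\widetilde P_{r-1}$ has rank less than $r$. Hence $T^{-1}\|(I-\widetilde P_{r-1})F\|_F^2$ is at least the smallest eigenvalue of $F'F/T$. Inequality (A.10) with $k=r-1$ now gives $R_r+\xi\ge c/\max_j\delta_j$ with probability tending to one. Since $\xi$ and $R_{r+1}$ are $O_p(1)$, we have $R_{r+1}<R_{\rm thr}<R_r$ with probability tending to one. Monotonicity of $R_k$ proves part b. □

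**Proof of Theorem 4.** We write $f$ and $g$ for candidate factors. For $n$ standard normal vectors in $\mathbb R^T$, the expected largest squared norm is at most $C(T+\log n)\le CT$. This verifies Assumption 2c in each construction below.

*Part a.* Choose $f,g\in\{-1,1\}^T$ with $|f'g|\le1$, and put $p=m/n$. Let the entries of $\underline\lambda,\zeta\in\mathbb R^n$ be independent, equal to $\pm a$ with probability $p/2$ each, and zero otherwise. Let $V$ be an independent matrix of independent standard normal entries. Consider

$$X=f\underline\lambda'+g\zeta'+V.$$

Conditionally on $\underline\lambda$, this is a model with factor $f$ and errors $g\zeta'+V$. Conditionally on $\zeta$, it is a model with factor $g$ and errors $f\underline\lambda'+V$. In either case the error columns are independent and have mean zero. For a unit vector $v$, their projections on $v$ have $L^q$ norm at most

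$$p^{1/q}a\sqrt T+C\le C_1^{1/q}+C.$$

Since $a\le1$, Assumption 2 holds with $K=1$ and $M=M(q,C_1)$.

The squared cosines of any vector with $f$ and $g$ sum to at most $1+1/T\le3/2$. Hence $L(\hat f,f)+L(\hat f,g)\ge1/2$. One of these two losses, say the first, is therefore at least $1/4$ with probability at least $1/2$. By Chebyshev's inequality, the support size of $\underline\lambda$ lies outside $[m/2,3m/2]$ with probability at most $4/m\le1/8$. Some admissible value of $\underline\lambda$ thus has conditional probability at least $3/8$, as claimed.

We also verify the remark after the theorem. The errors are independent across series and have bounded fourth moments. Moreover,

$$pa^2T\le(pa^qT^{q/2})^{2/q}\le C_1^{2/q}.$$

Hence $\sum_s|\mathbb E[e_t'e_s/n]|\le1+C_1^{2/q}$, and $\|e\|^2\le2T\|\zeta\|_2^2+2\|V\|^2=O_p(n+T)$.

*Part b, the term $1/d^2$.* Let the errors be independent standard normal. Let $\underline\lambda$ have $m_0=\lfloor d^4/\kappa^2\rfloor\in[1,n]$ entries equal to $d/\sqrt{m_0}$, and the rest zero. These loadings belong to the class.

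Put $h=\min(1,1/d)$ and $T_0=\lfloor T/2\rfloor$. For $s\in\{-1,1\}^{T_0}$, let $f^s$ have entries $hs_t$ for $t\le T_0$. Let its remaining entries equal the positive constant that makes $\|f^s\|_2^2=T$. If $s$ and $\tilde s$ differ in $k$ places, then $f^{s\prime}f^{\tilde s}=T-2h^2k\ge0$, and so $L(f^{\tilde s},f^s)\ge2h^2k/T$.

Given $\hat f$, let $\hat s$ minimize $L(\hat f,f^s)$. Let $\hat k$ be the number of places in which $\hat s$ differs from the true $s$. The function $\sqrt L$ is the spectral distance between the two projections, so the triangle inequality gives

$$L(\hat f,f^s)\ge h^2\hat k/(2T).$$

Give $s$ the uniform prior. The statistic $\underline\lambda'X_t/d\sim N(dhs_t,1)$ is sufficient for $s_t$, and $dh\le1$. Each sign is therefore misjudged with probability at least $p_0=P(N(0,1)>1)$. Since $\hat k\le T_0$, it follows that $P(\hat k\ge p_0T_0/2)\ge p_0/2$. Hence $L\ge ch^2$ with probability at least $p_0/2$ for some $s$.

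*Part b, the term $n/(T^2\kappa^2)$.* Here serial correlation conceals a change in the factor, an effect already visible in the fixed-$T$ analysis of Bai (2003). Put $a^2=2\kappa/\sqrt n$, and draw the loadings independently from $N(0,a^2)$. With probability at least $1-8/n\ge7/8$ we have $\|\underline\lambda\|_2^2\ge\sqrt n\,\kappa$. Such loadings belong to the class, because $d^2\le\sqrt n\,\kappa$ and $\|\underline\lambda\|_1\le\sqrt n\|\underline\lambda\|_2$.

Choose $f$ and $g$ of norm $\sqrt T$ at an angle $\varphi$ with $\sin\varphi=\min\{1,1/(a^2T)\}$. The matrix $\Delta=a^2(gg'-ff')/2$ satisfies

$$\|\Delta\|=a^2T\sin\varphi/2\le1/2.$$

Pair the factor $f$ with independent $N(0,I+\Delta)$ error columns, and pair $g$ with independent $N(0,I-\Delta)$ error columns. Both error laws satisfy Assumption 2 with a universal $M$. After the loadings are integrated out, the columns of $X$ are in both cases independent with law

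$$N\big(0,\;I+a^2(ff'+gg')/2\big).$$

By the triangle inequality, at least one of $L(\hat f,f)$ and $L(\hat f,g)$ is at least $\frac14\sin^2\varphi$. As in part a, some model in the class therefore satisfies

$$P\Big(L\ge\tfrac14\min\Big\{1,\frac n{4T^2\kappa^2}\Big\}\Big)\ge3/8.$$

Taking the larger of the two lower bounds proves part b. □
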